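# Follow One Client: A Short and Sharp Convergence Proof for Ferret

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferret (Shu et al., 2025) tunes large language models in a federated system by sending $K$ random projections of each client's $d$-dimensional update. Its main theorem asserts a dimension-free convergence bound for every learning rate $\eta\le 1/(20\beta T)$. We show that **this statement is false in its full generality**: with $N$ clients, it holds if and only if $d\le 39NK$. We give a short proof for this entire range, with a noise term smaller by a factor of $T$. The same proof yields the asserted $\mathcal O(1/\epsilon^2)$ round complexity for all $d,K,N$, with constants that necessarily depend on $d/(NK)$. The argument **(I)** follows one randomly chosen client, which runs ordinary SGD; **(II)** transfers its progress to the server, whose model has the same mean; and **(III)** telescopes over rounds.

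## 1. Introduction

Communication is a central obstacle to federated tuning of large models. Ferret (Shu et al., 2025) addresses it by letting each client take $T$ SGD steps and transmit only a seed and $K$ inner products. The main guarantee for this method, Thm. 4 of that paper, concerns smooth non-convex objectives with homogeneous clients.

The usual proofs of such guarantees expand the loss around the server model. They must then control the **bias of a multi-step update** relative to the server's gradient. Shu et al. do so with a drift recursion, a geometric series and weighted Young inequalities. The simplest earlier analysis that we know to apply, that of FedCOM (Haddadpour et al., 2021), combines separate estimates for an inner product, the client drift and the second moment of the compressed update.

This bias never has to be estimated. A single client runs plain SGD, so its progress is already understood. The server differs from a random client only by **mean-zero perturbations**, and smoothness charges only for their variance. The resulting proof is also tight enough to locate where the original statement stops being true.

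Our contributions are as follows:

- We give a **three-step convergence proof** that uses one estimate on the local trajectory and no external lemma (Thm. 2).
- We show that it covers **every triple $(d,K,N)$ for which the original bound is true**, by giving a non-convex counterexample for all other triples (Cor. 1, Thm. 3, Cor. 2).
- We recover the original reconstruction theorems from a **second-moment identity**, without matrix concentration (Thm. 1).

## 2. Problem Setup

There are $N$ clients with a common objective $\mathcal L:\mathbb R^d\to\mathbb R$, and $D\triangleq\mathcal L(w_0)-\inf\mathcal L<\infty$. The gradient of $\mathcal L$ is $\beta$-Lipschitz, so

$$
\big|\mathcal L(y)-\mathcal L(x)-\langle\nabla\mathcal L(x),y-x\rangle\big|\le\tfrac\beta2\|y-x\|^2 . \tag{1}
$$

Given the past, each stochastic gradient $\nabla\ell(w;z)$ has mean $\nabla\mathcal L(w)$ and variance at most $\sigma^2$. The noise distribution may differ between clients. These are the assumptions used by Shu et al.

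For the server models $w_0,w_1,\dots$, write

$$
M_R\triangleq\min_{0\le r<R}\mathbb E\|\nabla\mathcal L(w_r)\|^2 .
$$

Thm. 4 of Shu et al. makes two claims.

**(C1)** For every $0<\eta\le\frac1{20\beta T}$,

$$
M_R\le\mathcal O\Big(\frac{D}{\eta TR}+\beta\eta T\sigma^2\Big).
$$

**(C2)** With $\eta=\frac1{20\beta T\sqrt R}$, a total of $R=\mathcal O(1/\epsilon^2)$ rounds gives $M_R\le\epsilon$.

Their appendix gives the constants $20$ and $360$ for the two terms of (C1). We say that (C1) *holds for* $(d,K,N)$ if some constant, allowed to depend on this triple, works for all admissible problems and all $T,R,\eta$.

> *For which $(d,K,N)$ are these claims true, and can they be read off from the progress of a single client?*

## 3. The Ferret Algorithm

**Projection and Reconstruction.** Let $v_1,\dots,v_K\in\mathbb R^d$ have independent entries distributed as $\nu$, a standard normal variable conditioned on $|\nu|\le1/\sqrt d$. Put $\rho\triangleq\mathbb E\nu^2$ and $\kappa\triangleq\mathbb E\nu^4/\rho^2$. Projecting a vector and then reconstructing it multiplies it by

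$$
C\triangleq\frac1{\rho K}\sum_{k=1}^Kv_kv_k^\top .
$$

**One Round.** Each client $i$ starts from $w^{(i)}_{r,0}=w_r$, and the round computes

$$
\begin{aligned}
w^{(i)}_{r,t+1}&=w^{(i)}_{r,t}-\eta\nabla\ell\big(w^{(i)}_{r,t};z^{(i)}_{r,t}\big)\qquad(0\le t<T),\\
w_{r+1}&=w_r-\frac1N\sum_{i=1}^NC^{(i)}_r\big(w_r-w^{(i)}_{r,T}\big).
\end{aligned}\tag{2}
$$

The matrices $C_r^{(i)}$ are independent copies of $C$, drawn independently of the samples.

## 4. Theoretical Analyses and Insights

We treat *(a)* reconstruction in Sec. 4.1, *(b)* convergence in Sec. 4.2, and *(c)* sharpness in Sec. 4.3.

### 4.1 Reconstruction Analysis

> **Theorem 1 (Exact Reconstruction Error).** Let $\omega\triangleq(d+\kappa-2)/K$. For every $u\in\mathbb R^d$,
> $$\mathbb E[Cu]=u,\qquad\mathbb E\|Cu-u\|^2=\omega\|u\|^2 .$$
> Moreover, $K\omega\le1/\rho$ and $d-1<K\omega<\max\{d,12\}$.

The proof, a standard moment computation, is in Appx. B.1. It has two consequences.

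*(a)* Jensen's inequality gives $\mathbb E\|Cu-u\|\le\|u\|/\sqrt{\rho K}$. Thm. 1 therefore implies Thms. 1 and 2 of Shu et al. and removes the logarithm from the latter.

*(b)* The original convergence proof (their Appx. B.6) treats $\mathbb E[C^2]$ as $I_d$. Its actual value is $(1+\omega)I_d$, and this is the step at which the dimension is lost.

Averaging over clients divides the reconstruction variance by $N$. The relevant parameter is thus

$$
q\triangleq\frac\omega N\approx\frac d{NK}.
$$

### 4.2 Convergence Analysis

> **Theorem 2 (Convergence).** Suppose that $0<\eta\le\frac1{4\beta T}$ and $\theta\triangleq1-\frac{\beta\eta}2(1+qT)>0$. Then
> $$M_R\le\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla\mathcal L(w_r)\|^2\le\frac3\theta\Big(\frac D{\eta TR}+(q+2)\beta\eta\sigma^2\Big).$$

Appx. B.2 contains the proof. The original claims follow by substitution (Appx. B.3).

> **Corollary 1 (Recovery of the Original Claims).**
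>
> (i) If $d\le39NK$, then $q<39$ and (C1) holds. For every $0<\eta\le\frac1{20\beta T}$,
> $$M_R\le\frac{120}{39-q}\Big(\frac D{\eta TR}+(q+2)\beta\eta\sigma^2\Big).$$
>
> (ii) For all $d,K,N$, (C2) holds with constants depending on $q$. If $\eta=\frac1{20\beta T\sqrt R}$ and $R\ge(1+q)^2/400$, then
> $$M_R\le\frac{120\beta D+(q+2)\sigma^2/T}{\sqrt R}.$$

Three features deserve mention. *(a)* The noise term has order $\beta\eta\sigma^2$, which improves (C1) by a factor of $T$. *(b)* The constants in (i) are absolute when $d\le38NK$. *(c)* When $d\le28NK$ they are at most $11$ and $330$, so even the original numerical constants are recovered.

### 4.3 Sharpness and Beyond

The restrictions in Cor. 1 come from the algorithm itself. Consider

$$
\mathcal L(w)=\begin{cases}\beta\big(1-\tfrac12\|w\|^2\big),&\|w\|\le1,\\[2pt]\tfrac\beta2\big(\|w\|-2\big)^2,&\|w\|\ge1.\end{cases}\tag{3}
$$

> **Theorem 3 (Lower Bound).** The function (3) is $\beta$-smooth and non-convex, with minimum $0$. Run (2) on it with exact gradients and $0<\eta\le1/\beta$. Define $\alpha\triangleq1-(1-\beta\eta)^T$ and $\lambda\triangleq\sqrt{(1-\alpha)^2+q\alpha^2}$.
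>
> (i) If $\lambda>1$ and $\|w_0\|$ is large enough, then $M_R=2\beta D>0$ for every $R$.
>
> (ii) If $\lambda\le1$ and $R$ is fixed, then $M_R\ge(1-o(1))\,2\beta D\lambda^{2(R-1)}$ as $\|w_0\|\to\infty$.

> **Corollary 2 (Exact Range).**
>
> (i) (C1) holds for $(d,K,N)$ if and only if $d\le39NK$. If $d>41NK$, it fails for every individual $T$.
>
> (ii) The factor $1/\theta$ in Thm. 2 is necessary up to an absolute constant, already for $T=1$.
>
> (iii) For every $T$ and $0<\eta\le1/\beta$, there is a noiseless problem on which $M_R\le\frac13\|\nabla\mathcal L(w_0)\|^2$ requires $R>(1+q)/2$.

The proofs are in Appx. B.4 and B.5. Part (iii) rules out a dimension-free reading of (C2).

**Comparison of Proofs.** Tab. 1 lists what each argument must estimate. Expanding the loss at the server model $w_r$ leaves a first-order term that has to be split and absorbed. We expand at the average of the clients' final models, where the first-order terms have mean zero.

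*Table 1. Ingredients of the convergence proofs.*

| Proof | Bias of the local update | Local trajectory | Range of (C1) |
|---|---|---|---|
| Shu et al. | weighted Young inequality | recursion and geometric series | takes $\omega=0$ |
| FedCOM | polarization and absorption | drift lemma and second-moment lemma | $q\le18.95$ |
| Thm. 2 | does not arise | one mean-and-variance estimate | $q<39$ (exact) |

**Scope.** The experiments of Shu et al. have $d>10^9$, far beyond $39NK$ for their reported communication budgets. Our counterexample is a worst case and does not contradict those experiments. It shows that smoothness and bounded variance alone cannot explain them.

## 5. Conclusion

With homogeneous clients, a round of Ferret makes the progress of one SGD run, less a variance cost for averaging and projection. This observation proves the original bound for exactly those $(d,K,N)$ for which it is true, and a corrected bound for all others. A natural next question is which curvature conditions account for the method's observed speed when $d\gg NK$.

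## Appendix A. Related Work

**Local SGD with Unbiased Compression.** By Thm. 1, Ferret is an instance of the schemes FedPAQ (Reisizadeh et al., 2020) and FedCOM (Haddadpour et al., 2021). Its convergence at sufficiently small learning rates is therefore not new. In our notation, FedCOM requires $(\beta\eta T)^2+(1+q)\beta\eta T\le1$. That analysis also allows a server learning rate and obtains a $1/N$ speedup in the leading noise term, neither of which is part of (C1) or Thm. 2. Using smoothness to pass from the compressed model to the uncompressed average is an idea from FedPAQ. We take the further step from that average to one client, which removes the bias estimate and gives the exact range.

**Comparison with a Single Machine.** For convex objectives, Woodworth et al. (2020) show that local SGD retains the guarantee of single-machine SGD; see also Patel et al. (2026, Appx. B.4). Convexity makes averaging free there. Our argument is a non-convex counterpart in which averaging has a variance cost. The SGD descent inequality is that of Ghadimi and Lan (2013). Bounds of order $\eta^2T\sigma^2$ on the spread of local iterates are standard (e.g., Khaled et al., 2020). We derive ours by the maximum-and-absorb device familiar from Picard iteration. Mean-square triangle inequalities for local iterates also appear in Tovmasyan et al. (2026).

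**Shared Random Projections.** Gaussian analogues of the moment computation in Thm. 1 appear in Nesterov and Spokoiny (2017) and Yue et al. (2023). The latter work weakens the dimension dependence under a Hessian trace condition. Rostami and Kia (2024) analyze local SGD with one projection per client and obtain the rate $\mathcal O(d/\sqrt R)$, assuming bounded second moments of the stochastic gradients. Huang et al. (2022) prove general lower bounds under compression. The mechanism in Thm. 3 is the classical mean-square instability of a linear iteration with multiplicative noise, applied here to Ferret's own projections.

## Appendix B. Proofs

All iterates have finite second moments, by induction, because $\nabla\mathcal L$ grows at most linearly and $C$ is bounded. Together with (1), this makes every expectation below finite.

### B.1 Proof of Thm. 1

Let $v=v_1$. Its entries are independent and symmetric, so

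$$
\mathbb E[vv^\top]=\rho I_d,\qquad\mathbb E[(vv^\top)^2]=\mathbb E\big[\|v\|^2vv^\top\big]=(d-1+\kappa)\rho^2I_d .
$$

Hence $\rho^{-1}vv^\top u$ has mean $u$ and variance $(d+\kappa-2)\|u\|^2$. Averaging $K$ independent copies gives both identities.

It remains to bound $\omega$. Since $\|v\|\le1$, the display gives $(d-1+\kappa)\rho^2\le\rho$, so $K\omega\le1/\rho$. Since $\nu^2$ is not constant, $\kappa>1$. Finally, let $m_j\triangleq\int_0^1y^je^{-y^2/(2d)}\,dy$. The exponential lies in $[e^{-1/(2d)},1]$, so

$$
\kappa=\frac{m_0m_4}{m_2^2}\le\frac95e^{1/d}.
$$

This is below $2$ for $d\ge10$ and below $5$ for $d\le9$. Therefore $K\omega<\max\{d,12\}$. ∎

### B.2 Proof of Thm. 2

Fix a round $r$, condition on all earlier rounds, and put $h\triangleq\eta T$. Choose a client $J$ uniformly, independently of everything else, and let $x_t\triangleq w^{(J)}_{r,t}$. Then

$$
x_t=w_r-\eta\sum_{j<t}\nabla\mathcal L(x_j)-\eta\sum_{j<t}\xi_j ,\tag{4}
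$$

where the gradient noises $\xi_j$ are martingale differences with $\mathbb E\|\xi_j\|^2\le\sigma^2$. With $\operatorname{sd}(X)\triangleq(\mathbb E\|X-\mathbb EX\|^2)^{1/2}$, define

$$
G_r\triangleq\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(x_t)\|^2,\qquad s\triangleq\max_{t\le T}\operatorname{sd}(x_t).
$$

**Step ①: One Client.** The map $\operatorname{sd}$ is a seminorm, and

$$
\operatorname{sd}(\nabla\mathcal L(X))^2\le\mathbb E\|\nabla\mathcal L(X)-\nabla\mathcal L(\mathbb EX)\|^2\le\beta^2\operatorname{sd}(X)^2 .
$$

Applying $\operatorname{sd}$ to (4) thus gives $s\le\beta hs+\eta\sqrt T\sigma$. Applying $\mathbb E$ to (4) gives $\|\mathbb Ex_t-w_r\|^2\le h^2G_r$, by Cauchy–Schwarz. Since $\beta h\le\frac14$, for all $t\le T$,

$$
s^2\le2\eta h\sigma^2,\qquad\mathbb E\|x_t-w_r\|^2\le h^2G_r+s^2 .\tag{5}
$$

**Step ②: From the Client to the Server.** Given all samples of the round, both $x_T$ and $w_{r+1}$ have mean $\bar x\triangleq\frac1N\sum_iw^{(i)}_{r,T}$. The law of total variance gives $\mathbb E\|x_T-\bar x\|^2\le s^2$. Thm. 1 and the independence of the $C_r^{(i)}$ give

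$$
\mathbb E\|w_{r+1}-\bar x\|^2=\frac\omega{N^2}\sum_i\mathbb E\|w^{(i)}_{r,T}-w_r\|^2=q\,\mathbb E\|x_T-w_r\|^2 .\tag{6}
$$

Consequently,

$$
\begin{aligned}
\mathbb E\mathcal L(w_{r+1})
&\overset{(a)}\le\mathbb E\mathcal L(x_T)+\tfrac\beta2\big(s^2+q\,\mathbb E\|x_T-w_r\|^2\big)\\
&\overset{(b)}\le\mathcal L(w_r)-\big(1-\tfrac{\beta\eta}2\big)hG_r+\tfrac\beta2\big(\eta h\sigma^2+s^2+q\,\mathbb E\|x_T-w_r\|^2\big)\\
&\overset{(c)}\le\mathcal L(w_r)-\theta hG_r+\big(q+\tfrac32\big)\beta\eta h\sigma^2 .
\end{aligned}\tag{7}
$$

In $(a)$ we apply (1) at $\bar x$, bounding $\mathcal L(w_{r+1})$ from above and $\mathcal L(x_T)$ from below. Both linear terms have mean zero. In $(b)$ we sum over $t<T$ the inequality

$$
\mathbb E\mathcal L(x_{t+1})\le\mathbb E\mathcal L(x_t)-\eta\big(1-\tfrac{\beta\eta}2\big)\mathbb E\|\nabla\mathcal L(x_t)\|^2+\tfrac\beta2\eta^2\sigma^2,
$$

which is (1) for one SGD step. In $(c)$ we insert (5).

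**Step ③: Telescoping.** Average $\|\nabla\mathcal L(w_r)\|^2\le2\|\nabla\mathcal L(x_t)\|^2+2\beta^2\|x_t-w_r\|^2$ over $t<T$ and take expectations. By (5) and $\beta h\le\frac14$,

$$
\|\nabla\mathcal L(w_r)\|^2\le3G_r+\beta\eta\sigma^2 .
$$

Now remove the conditioning and sum (7) over $r<R$ to bound $\sum_r\mathbb EG_r$. This yields

$$
\frac1R\sum_{r<R}\mathbb E\|\nabla\mathcal L(w_r)\|^2\le\frac3\theta\Big(\frac D{hR}+\big(q+\tfrac32\big)\beta\eta\sigma^2\Big)+\beta\eta\sigma^2 .
$$

The theorem follows because $\theta\le1$. ∎

**Remark 1.** The algorithm of Shu et al. gives each client its own matrix, whereas their appendix uses one matrix per round for all clients. For that variant, (6) becomes

$$
\mathbb E\|w_{r+1}-\bar x\|^2=\omega\,\mathbb E\|\bar x-w_r\|^2\le\omega\,\mathbb E\|x_T-w_r\|^2 .
$$

All our results then hold with $q=\omega$, and the exact range is $d\le39K$.

### B.3 Proof of Cor. 1

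Since $T\ge1$, we have $\theta\ge1-\frac12\beta\eta T(1+q)$.

For (i), Thm. 1 gives $q<\max\{d,12\}/(NK)\le39$. Hence $\theta\ge(39-q)/40>0$, and Thm. 2 applies.

For (ii), we have $\theta\ge1-(1+q)/(40\sqrt R)\ge\frac12$. Thm. 2 gives

$$
M_R\le6\Big(\frac{20\beta D}{\sqrt R}+\frac{(q+2)\sigma^2}{20T\sqrt R}\Big),
$$

which implies the stated bound. ∎

### B.4 Proof of Thm. 3

Let $P$ be the Euclidean projection onto the unit ball. The function (3) is continuously differentiable, with $\nabla\mathcal L(w)=\beta(w-2P(w))$. A projection onto a closed convex set satisfies $\langle x-y,P(x)-P(y)\rangle\ge\|P(x)-P(y)\|^2$. Expanding the square therefore gives

$$
\|(x-y)-2(P(x)-P(y))\|^2\le\|x-y\|^2,
$$

so $\mathcal L$ is $\beta$-smooth. Its minimum is $0$, and it is non-convex because the origin is a strict local maximum.

With exact gradients, all clients follow $x_{t+1}=(1-\beta\eta)x_t+2\beta\eta P(x_t)$. Thus $x_T=(1-\alpha)w_r+b_r$, where $b_r$ is a function of $w_r$ and

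$$
\|b_r\|\le2\beta\eta\sum_{j<T}(1-\beta\eta)^j=2\alpha .
$$

With $\bar C\triangleq\frac1N\sum_iC_r^{(i)}$, the server update is

$$
w_{r+1}=(I_d-\alpha\bar C)w_r+\bar Cb_r .
$$

For fixed $u$, Thm. 1 gives $\mathbb E\|(I_d-\alpha\bar C)u\|^2=\lambda^2\|u\|^2$ and $\mathbb E\|\bar Cu\|^2=(1+q)\|u\|^2$. Put $y_r\triangleq(\mathbb E\|w_r\|^2)^{1/2}$ and $c\triangleq2\alpha\sqrt{1+q}$. Since $\bar C$ is independent of $w_r$, the triangle inequality in $L^2$ gives

$$
y_{r+1}\ge\lambda y_r-c,\qquad\big(\mathbb E\|\nabla\mathcal L(w_r)\|^2\big)^{1/2}\ge\beta(y_r-2).\tag{8}
$$

For $y_0\ge3$ we also have $\|\nabla\mathcal L(w_0)\|^2=\beta^2(y_0-2)^2=2\beta D$.

For (i), take $y_0\ge\max\{3,c/(\lambda-1)\}$. By (8) and induction, $y_r\ge y_0$ for all $r$. The minimum defining $M_R$ is then attained at $r=0$.

For (ii), (8) gives $y_r\ge\lambda^ry_0-rc$. Hence $\sqrt{M_R}\ge\beta(\lambda^{R-1}y_0-Rc-2)$. Divide by $\sqrt{2\beta D}=\beta(y_0-2)$ and let $y_0\to\infty$. ∎

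### B.5 Proof of Cor. 2

We use the identity $\lambda^2=1-\alpha\big(2-(1+q)\alpha\big)$, which shows that $\lambda>1$ exactly when $(1+q)\alpha>2$.

For (i), sufficiency is Cor. 1. If $d>39NK$, then Thm. 1 gives $q>(d-1)/(NK)\ge39$. Choose $T=1$ and $\eta=1/(20\beta)$, so that $\alpha=1/20$ and $\lambda>1$. By Thm. 3(i), there is a problem with $\sigma=0$ on which $M_R$ is a positive constant independent of $R$. The bound in (C1) tends to $0$ as $R\to\infty$, so (C1) fails whatever its hidden constant.

If $d>41NK$, then $q>41$. For any $T$, the choice $\eta=1/(20\beta T)$ gives $\alpha\ge1-e^{-1/20}\ge1/21$. Again $\lambda>1$, and the same conclusion follows.

For (ii), take $T=1$, so that $\lambda^2=1-2\beta\eta\theta$, and let $R=\lceil1/(4\beta\eta\theta)\rceil$. Bernoulli's inequality gives $\lambda^{2(R-1)}\ge\frac12$. By Thm. 3(ii),

$$
M_R\ge(1-o(1))\,\beta D\ge(1-o(1))\,\frac{D}{4\theta\eta R}.
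$$

For (iii), minimizing over $\alpha$ gives $\lambda^2\ge1-\frac1{1+q}$. If $R\le(1+q)/2$, Bernoulli's inequality again gives $\lambda^{2(R-1)}\ge\frac12$. In either case of Thm. 3, $M_R\ge(\frac12-o(1))\|\nabla\mathcal L(w_0)\|^2$. This exceeds $\frac13\|\nabla\mathcal L(w_0)\|^2$ when $\|w_0\|$ is large. ∎
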